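# Combination Networks with End-user-caches: The Optimal Linear Load Depends on the Characteristic of the Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combination network with end-user-caches, a server with $N$ files reaches $K=\binom Hr$ users through $H$ relays. Each user is attached to $r$ relays and caches $M$ files. For $M=N/K$, Wan, Tuninetti, Ji and Piantanida proposed an interference elimination scheme that operates over a large field. This paper asks over which fields its load can be attained by *any* linear code. We assume $H\ge2r\ge4$ and $N\ge K$.

Under uncoded placement with $0<M\le N/K$, the load is attainable if and only if the characteristic does not divide $r$. In particular, XORs suffice exactly when $r$ is odd. For the remaining characteristics, we determine the optimal linear load under uncoded placement when $H\in\{2r,2r+1\}$.

The loss persists under coded placement. Let $M=N/K$, let $H$ be large (any $H\ge4$ if $r=2$), and let $N$ be large relative to $H$. Then every linear scheme in a characteristic dividing $r$ exceeds the optimal load by a factor of at least $1+c_r$, where $c_r>0$ depends only on $r$.

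## I. Introduction

Coded caching, introduced by Maddah-Ali and Niesen (MAN) [2], trades memory at the users for traffic in the network. In the *placement phase* the caches are filled before the demands are known. In the *delivery phase* the server sends coded messages from which each user recovers its file. On a shared link, the best load under uncoded placement is attained with XORs [3], and the choice of field plays no role.

We consider *combination networks with end-user-caches* [4], where a layer of relays replaces the shared link. The interference elimination scheme of [1] for these networks uses signs, and its smallest instance decodes by dividing by two. *The question of this paper is whether this reflects one particular construction or the network itself.* We show that it reflects the network, and that what matters is the characteristic of the field rather than its size.

### A. Cache-aided Combination Networks

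Routing and MDS-based deliveries were given in [4]. Coded placements were proposed in [5], [6].

For small caches, the closest work is [1]. Its Concatenated Inner Code delivery Scheme (CICS) uses only XORs. Its Interference Elimination delivery Scheme (IES) has a lower load at $M=N/K$. The IES was proved to exist when $2r-1$ is a prime power or a product of two distinct primes, and was conjectured to exist for all $r$. Under uncoded placement, it was shown to be optimal for $H=2r$ and within a factor $2r/(2r-1)$ for $H>2r$. The converse bounds of [1] are entropic, so they cannot distinguish between fields.

### B. The Field in Network Coding

When all receivers want the same data, every sufficiently large field works [7]. The field size needed for multicast on combination networks is studied, for example, in [8].

For general demands, Dougherty, Freiling and Zeger [9] used the Fano and non-Fano configurations to build networks whose linear capacity depends on the characteristic. Characteristic-dependent rank inequalities were developed in [10], [11] and, recently, [12]. Those networks were designed to show the effect. To our knowledge, it has not been studied for cache-aided combination networks, where the code designer also chooses the side information.

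### C. Main Contributions

Let $p$ be the characteristic of the field.

1. *Achievability.* The IES load is attained for every $r$, over every field with $p\nmid r$. For $H\ge2r+1$ we give an XOR scheme that improves on the CICS.
2. *Converse.* We prove a rank inequality for $p\mid r$ whose constant does not depend on the number of relays. We also derive a field-dependent converse for linear delivery under every uncoded placement.
3. *Optimality.* The results are summarized below.

| Placement | Parameters | $p\nmid r$ | $p\mid r$ |
|---|---|---|---|
| uncoded | $0<M\le N/K$ | linear optimum is the IES load | strictly larger; exact for $H\le2r+1$ |
| any linear | $M=N/K$, $r=2$, $N\to\infty$ | optimal in the limit | loses a factor $\ge1+c_2$ |
| any linear | $M=N/K$, $N\to\infty$, then $H\to\infty$ | optimal in the limit | loses a factor $\ge1+c_r$ |

### D. Paper Organization

Section II gives the model and Section III the results. Sections IV and V prove the achievable and converse bounds. Section VI concludes. The longer proofs are in the appendices.

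### E. Notation Convention

We write $[n]=\{1,\dots,n\}$ and $w=2r$. A user is identified with its set $k\subseteq[H]$ of $r$ relays. For $Q\subseteq[H]$, $\mathcal K_Q$ is the set of users contained in $Q$, and $Q-a=Q\setminus\{a\}$. The average of $f(Q)$ over all sets of size $x$ is $\langle f\rangle_x$. For subspaces $V_a$ we put $V_Q=\sum_{a\in Q}V_a$.

## II. System Model and Some Known Results

### A. General System Model

Throughout, $r\ge2$, $H\ge w$, $N\ge K$ and $t:=KM/N\in[0,1]$.

The files $F_1,\dots,F_N$ are independent and uniform, of equal size. Entropies and dimensions are normalized by this size. User $k$ stores $Z_k$, of size at most $M$, and later demands $F_{d_k}$. The server sends $X_a$ to relay $a$, which forwards it to its users. The *load* is the largest size of any $X_a$ over all demands. The optimal load, with vanishing error probability, is $R^\star$.

### B. Linear Schemes

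Let $\mathbb F$ be a finite field of characteristic $p$. In a *linear scheme*, files are vectors over $\mathbb F$ of arbitrary length, and caches and signals are linear functions of the library.

We identify each file, cache and signal with the space of linear forms that it spans, and write $V_a$ for the space of $X_a$. Decodability means $F_{d_k}\subseteq Z_k+V_k$. If this inclusion fails, every decoder errs with probability at least $1/2$.

The infimum of the loads of linear schemes is $R^\star_{\mathbb F}$. With *uncoded placement*, where caches hold copies of file symbols, the infimum is $R^\star_{\mathrm u,\mathbb F}$. In that case $F_{n,\mathcal W}$ denotes the symbols of $F_n$ cached by exactly the users in $\mathcal W$.

### C. Results from [1]

At $t=1$, the MAN placement gives each user its own $1/K$ fraction of every file. Each pair of users $\{k,j\}$ then needs the multicast message $F_{d_k,\{j\}}+F_{d_j,\{k\}}$. If $k$ and $j$ share a relay, this message is sent once, split evenly over their common relays.

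Each user is disjoint from $\Delta:=\binom{H-r}{r}$ others. Suppose that the messages of disjoint pairs cost $1+\lambda$ transmitted symbols per message symbol, evenly spread over the relays. Memory sharing with routing at $t=0$ then gives the load
$$R(\lambda):=\frac1H\Big[(1-t)K+t\,\frac{K-1+\lambda\Delta}{2}\Big].$$
The CICS attains $R(1/r)$, and the IES attains $R_{\rm IES}:=R\big(1/(w-1)\big)$.

## III. Main Results

Define
$$\lambda_0=\frac1{w-1},\qquad\lambda_1=\frac1{w-2},\qquad\lambda_2=\frac{w-1}{w(w-2)},\qquad\kappa=\binom{H-1}{w-1}^{-1}.$$
Note that $\lambda_0<\lambda_2<\lambda_1\le1/r$.

### A. Achievable Schemes

**Theorem 1 (Achievable schemes).**

1. If $p\nmid r$, then $R^\star_{\mathrm u,\mathbb F}\le R(\lambda_0)$.
2. Over every field, $R^\star_{\mathrm u,\mathbb F}\le R(\lambda_1)$.
3. Over every field, $R^\star_{\mathrm u,\mathbb F}\le R(\lambda_2)$ if $H\ge w+1$.

### B. Converse Bounds

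**Theorem 2 (Linear delivery, any uncoded placement).** Over every field, $R^\star_{\mathrm u,\mathbb F}\ge R(\lambda_0)$. If $p\mid r$, then
$$R^\star_{\mathrm u,\mathbb F}\ge R\big(\lambda_0+\kappa(\lambda_1-\lambda_0)\big).$$

This gap vanishes as $H$ grows, but the next one does not. Let $b(\xi)=\prod_{j=1}^w(1+\xi/j)$. On $[0,1]$ the function $b(\xi)-\xi$ increases from $1$ to $w$. Hence there is a unique $\eta\in(0,1)$ with $b(\eta)=w-1+\eta$. Put
$$\lambda_*=\frac{w-2+\eta}{(w-2)(w-1+\eta)}>\lambda_0 .$$

**Theorem 3 (Linear delivery of the MAN messages).** Let $p\mid r$ and $t=1$. Suppose that the server encodes the MAN multicast messages linearly, and that each user decodes its messages from its relays alone. Then the load is at least $R(\lambda_*)$, for every $H\ge w$.

### C. Optimality Results

**Theorem 4 (Exact linear optimality under uncoded placement).** Let $0<t\le1$. Then $R^\star_{\mathrm u,\mathbb F}=R_{\rm IES}$ if and only if $p\nmid r$. If $p\mid r$, then $R^\star_{\mathrm u,\mathbb F}$ equals $R(\lambda_1)$ for $H=w$ and $R(\lambda_2)$ for $H=w+1$.

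*Proof.* Combine Theorems 1 and 2. In the last two cases $\kappa=1$ and $\kappa=1/w$, respectively, and $\lambda_0+(\lambda_1-\lambda_0)/w=\lambda_2$. ∎

The next theorem allows coding across files in the caches. It is proved in Appendix C.

**Theorem 5 (Arbitrary placement, large library).** Fix $r\ge2$ and let $M=N/K$.

1. We have $\lim_{H\to\infty}\liminf_{N\to\infty}R^\star/R_{\rm IES}=1$. If $r=2$, then $\lim_{N\to\infty}R^\star=R_{\rm IES}=(H-2)/3$ for every $H\ge4$.
2. There are $c_r>0$ and $H_0(r)$, with $H_0(2)=4$, such that
$$R^\star_{\mathbb F}\ge(1+c_r)R_{\rm IES}\ge(1+c_r)R^\star$$
for all $H\ge H_0(r)$, all $N$ larger than some $N_0(H,r)$, and all fields with $p\mid r$.

Thus no single characteristic is optimal for linear caching on all combination networks.

### D. Numerical Evaluations

The table lists loads at $M=N/K$. The two middle columns are exact linear optima under uncoded placement.

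| $(H,r)$ | $p\nmid r$ | $p\mid r$ | CICS [1] |
|---|---|---|---|
| $(4,2)$ | $2/3$ | $11/16$ | $11/16$ |
| $(5,2)$ | $1$ | $81/80$ | $21/20$ |
| $(6,3)$ | $8/5$ | $77/48$ | $29/18$ |
| $(7,3)$ | $87/35$ | $209/84$ | $53/21$ |

For $r=2$ we have $\eta>0.79$. So for every $H\ge5$, the best overhead $\lambda$ of a characteristic-two delivery of the MAN messages lies in $[0.368,\,0.375]$. It is $1/3$ in odd characteristic, and the CICS has $1/2$.

## IV. Achievable Delivery Schemes

For subspaces $V_1,\dots,V_H$ define
$$E=\sum_{k\cap j=\emptyset}(V_k\cap V_j),\qquad\rho=\sum_a\dim V_a-\dim V_{[H]},\tag{1}$$
where $k$ and $j$ range over users. Thus $E$ is spanned by the symbols that two disjoint users can both decode, and $\rho$ is the redundancy.

Suppose that $E=V_{[H]}\neq0$. Choose a basis of $E$ whose $i$-th vector lies in $V_{k_i}\cap V_{j_i}$, with $k_i\cap j_i=\emptyset$. For each permutation $\sigma$ of the relays, identify the $i$-th vector with a new symbol of the message for $\{\sigma(k_i),\sigma(j_i)\}$. Send a basis of $V_a$ to relay $\sigma(a)$.

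The permutations act transitively on relays and on disjoint pairs. So all relays are loaded equally, and all disjoint pairs are served equally. This attains $R(\lambda)$ with $\lambda=\rho/\dim E$.

**Example 1 ($H=5$, $r=2$, binary field).** Relays $1,2,3,5$ receive the free symbols $(a_2,a_3)$, $(b_1,b_3)$, $(c_1,c_2)$ and $(x,y)$, respectively. Relay 4 receives
$$x+b_1+c_1,\qquad y+a_2+c_2,\qquad x+y+a_3+b_3 .$$
The following eight symbols are independent, and each is decodable by two disjoint users.

| Symbol | Users | Symbol | Users |
|---|---|---|---|
| $x+b_1$ | 25, 34 | $x+c_1$ | 35, 24 |
| $y+a_2$ | 15, 34 | $y+c_2$ | 35, 14 |
| $x+y+a_3$ | 15, 24 | $x+y+b_3$ | 25, 14 |
| $a_2+a_3+b_1+b_3$ | 12, 34 | $a_2+a_3+c_1+c_2$ | 13, 24 |

Eleven transmitted symbols thus deliver eight message symbols. The CICS needs twelve. □

*Proof of Theorem 1.* Suppose that $w$ vectors $v_a\in V_a$, on distinct relays, sum to zero. Then the sum of any $r$ of them lies in $E$. Comparing two such sums that differ in one term gives
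$$v_a\equiv v_{a'}\quad\text{and}\quad r\,v_a\equiv0\pmod E .\tag{2}$$
In the constructions below, unmentioned relays have $V_a=0$.

*Item 1.* Take generators $v_1,\dots,v_w$ with the single relation $\sum_av_a=0$, and let $v_a$ span $V_a$. Since $p\nmid r$, (2) gives $E=V_{[H]}$. Here $\dim E=w-1$ and $\rho=1$.

*Item 2.* Impose also $v_w=0$. Now (2) gives $E=V_{[H]}$ over every field, with $\dim E=w-2$ and $\rho=1$.

*Item 3.* Take generators $v_{a,i}$ for $i\in[w-1]$ and $a\in[w+1]\setminus\{i\}$. Let $V_a$ be spanned by the $v_{a,i}$. Impose the relations
$$\sum_{a\ne i}v_{a,i}=0\quad(i\in[w-1]),\qquad\sum_iv_{w+1,i}=0 .$$
These $w$ relations are independent, because $v_{w,i}$ occurs only in the $i$-th. Hence $\dim V_{[H]}=w(w-2)$. Also $\sum_a\dim V_a\le w(w-1)-1$, so $\rho\le w-1$.

By (2), for each $i$ all the $v_{a,i}$ have the same class $z_i$ modulo $E$. Put $u_a=\sum_{i\ne a}v_{a,i}\in V_a$ for $a\in[w]$. The relations give $\sum_{a\in[w]}u_a=0$. Applying (2) again gives $z_i\equiv u_w-u_i\equiv0$ for every $i$. Hence $E=V_{[H]}$, and $\rho/\dim E\le\lambda_2$. ∎

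## V. Proofs of the Converse Bounds

### A. Preliminaries

**Proposition 1.** For $w$ subspaces, the quantities in (1) satisfy $\rho\ge\lambda_0\dim E$. If $p\mid r$, then $\rho\ge\lambda_1\dim E$.

*Proof.* Let $D$ be the kernel of the sum map on $\bigoplus_aV_a$, so that $\dim D=\rho$. Let $\pi_a:D\to V_a$ be the projections. For complementary users $k,j$, the space $V_k\cap V_j$ is the image of $\sum_{a\in k}\pi_a$.

Since $\sum_a\pi_a=0$, these maps span a space of dimension at most $w-1$. Hence $\dim E\le(w-1)\rho$.

If $p\mid r$, their coefficient vectors lie in the sum-zero hyperplane of $\mathbb F^w$. This hyperplane contains the all-one vector, which gives the zero map. The maps then span dimension at most $w-2$. ∎

For $r=2$ this is the familiar non-Fano obstruction; see [9] and, for the same argument, [13, Sec. 10]. The next proposition removes the restriction on the number of subspaces. It is proved in Appendix B.

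**Proposition 2.** If $p\mid r$, then any $H\ge w$ subspaces satisfy $\rho\ge\lambda_*\dim E$.

We also use the standard uncrossing inequality. For a submodular function $f$ and sets $A_1,\dots,A_x$,
$$\sum_{i=1}^xf(A_i)\ge\sum_{i=1}^xf(\{\text{elements lying in at least $i$ of the sets}\}).\tag{3}$$
It follows by replacing incomparable pairs with their union and intersection until a chain remains.

Now fix an uncoded placement, distinct demands and a linear delivery. A *requested subfile* $s=(k,\mathcal W)$, with $k\notin\mathcal W$, is $F_{d_k,\mathcal W}$. Its size is $|s|$, and $J(s)=\{k\}\cup\mathcal W$.

To *delete* symbols is to set them to zero. This preserves decodability of the other symbols and does not increase any $\dim V_a$. Delete everything except the requested subfiles.

For each symbol $e$ requested by $k$, choose $u_e\in V_k$ such that $u_e-e$ is known from the cache of $k$. Let $U_k$ be the span of these vectors, which are independent. Let $G_k\supseteq U_k$ be the span of the subfiles with $k\in J(s)$.

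**Proposition 3.** Let $\mathcal S$ be a set of subfiles requested by users in a set $\mathcal K$. The projection of $\sum_{k\in\mathcal K}U_k$ onto $\mathcal S$ has dimension at least $\sum_{s\in\mathcal S}|s|/|J(s)\cap\mathcal K|$.

*Proof.* This is the acyclic bound used in [1], [3]. Order $\mathcal K$ at random, and keep the subfiles whose requester comes first in $J(s)\cap\mathcal K$. On the kept symbols, the corresponding $u_e$ form a unitriangular matrix. Take expectations. ∎

### B. Proof of Theorem 2

Let $\lambda=\lambda_0$, or $\lambda=\lambda_1$ if $p\mid r$. In both cases $\lambda\le1/2$. Put
$$G_Q=\sum_{k\in\mathcal K_Q}G_k,\qquad y(Q)=\dim(V_Q+G_Q)-\dim G_Q .$$
For a subfile $s$ in $G_Q$, let $n(s)=|J(s)\cap\mathcal K_Q|$. Let $c(s)$ be the number of relays common to these $n(s)$ users.

The function $y$ and Step 2 adapt the term $y_{\mathcal Q}$ of [1, Theorem 5] to sub-networks. The field enters only in Step 1.

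**Step 1: sets of $w$ relays.** Let $|Q|=w$. If the requester of $s$ lies in $\mathcal K_Q$, define

- $\alpha_Q(s)=1$ if $n(s)=1$ (type 1);
- $\alpha_Q(s)=1/2$ if $n(s)=2$ and $c(s)>0$ (type 2);
- $\alpha_Q(s)=(1+\lambda)/2$ if $n(s)=2$ and $c(s)=0$ (type 3).

In all other cases let $\alpha_Q(s)=0$. We claim that
$$\sum_{a\in Q}\dim V_a-y(Q)\ge\sum_s\alpha_Q(s)|s|.\tag{4}$$

For this step only, delete the subfiles of $G_Q$ with weight zero, and keep $u_e$ only for the surviving symbols. This does not change $y(Q)$. Let $a_i$ be the total size of type $i$, and let $U=\sum_{k\in\mathcal K_Q}U_k\subseteq V_Q\cap G_Q$. The left side of (4) is at least $\rho+\dim U$, where $\rho$ is the redundancy of $(V_a)_{a\in Q}$.

The users of $\mathcal K_Q$ form complementary pairs $\{k,\bar k\}$. The spaces $U_k\cap U_{\bar k}\subseteq G_k\cap G_{\bar k}$ involve disjoint sets of subfiles, so they are independent. Proposition 1 gives
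$$\rho\ge\lambda\sum_{\{k,\bar k\}}\dim(U_k\cap U_{\bar k})=\lambda\Big(a_1+a_2+a_3-\sum_{\{k,\bar k\}}\dim(U_k+U_{\bar k})\Big).$$

A subfile of type 2 lies in exactly two of the spaces $G_k+G_{\bar k}$. A subfile of type 1 or 3 lies in exactly one. Let $G'$ be the span of type 2. The function $\mathcal S\mapsto\dim(U\cap\operatorname{span}\mathcal S)$ is supermodular, so (3) and Proposition 3 give
$$\sum_{\{k,\bar k\}}\dim(U_k+U_{\bar k})\le\dim U+\dim(U\cap G')\le2\dim U-a_1-a_3/2 .$$
Therefore
$$\rho+\dim U\ge(1-2\lambda)\dim U+\lambda(2a_1+a_2+3a_3/2).$$
Proposition 3 also gives $\dim U\ge a_1+(a_2+a_3)/2$. Substituting this proves (4).

**Step 2: larger sets.** Let $|Q|=x>w$. Put $\beta_Q(s)=(c(s)-1)^+/n(s)$ if the requester of $s$ lies in $\mathcal K_Q$, and $\beta_Q(s)=0$ otherwise. We claim that
$$\sum_{a\in Q}y(Q-a)-(x-1)y(Q)\ge\sum_s\beta_Q(s)|s|.\tag{5}$$

Let $G^{(l)}$ be the span of the subfiles of $G_Q$ with $c(s)\le l$. Among the $x$ sums $V_{Q-a}+G_{Q-a}$, each relay space occurs $x-1$ times, and each subfile of $G_Q$ occurs $x-c(s)$ times. Apply (3) and subtract $\sum_a\dim G_{Q-a}=\sum_{l=0}^{x-1}\dim G^{(l)}$. This gives
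$$\sum_{a\in Q}y(Q-a)\ge\sum_{l=1}^{x-1}\dim\frac{V_Q+G^{(l)}}{G^{(l)}}=\sum_{l=1}^{x-1}\Big[y(Q)+\dim\frac{(V_Q\cap G_Q)+G^{(l)}}{G^{(l)}}\Big].\tag{6}$$
The space $V_Q\cap G_Q$ contains $U_k$ for every $k\in\mathcal K_Q$. By Proposition 3, the last dimension in (6) is at least the sum of $|s|/n(s)$ over the subfiles requested in $\mathcal K_Q$ with $c(s)>l$. Summing over $l$ proves (5).

**Step 3: telescoping.** For a function $f$ of $Q$, define
$$\mathcal A(f)=\frac Hw\langle f\rangle_w,\qquad\mathcal B(f)=\sum_{x=w+1}^H\frac{H}{x(x-1)}\langle f\rangle_x .$$
Apply $\mathcal A$ to (4) and $\mathcal B$ to (5), and add. The $y$-terms telescope, leaving
$$\sum_a\dim V_a\ge\sum_s\omega(s)|s|,\qquad\omega(s):=\mathcal A(\alpha_Q(s))+\mathcal B(\beta_Q(s))\ge0.\tag{7}$$

Let $I_S$ be the indicator of $S\subseteq Q$. If $|S|=m\ge2$, then $\langle I_S\rangle_x=\binom xm/\binom Hm$. Summation gives
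$$\mathcal A(I_S)=\kappa_m,\qquad\mathcal B(I_S)=\frac{1-\kappa_m}{m-1},\qquad\kappa_m:=\binom{w-1}{m-1}\Big/\binom{H-1}{m-1}.\tag{8}$$
Note that $\kappa_w=\kappa$ and $\kappa_{w+1}=0$.

**Step 4: optimizing the placement.** Let $\bar\lambda=\kappa\lambda+(1-\kappa)\lambda_0$. We show that every set of users $\mathcal W$ satisfies
$$\sum_{k\notin\mathcal W}\omega(k,\mathcal W)\ge K-\frac{|\mathcal W|}2(K+1-\bar\lambda\Delta).\tag{9}$$
Since $\kappa\Delta\le1$, we have
$$(w-1)\bar\lambda\Delta\le\Delta+\frac1{w-2}.\tag{10}$$

*Case $\mathcal W=\emptyset$.* Here $\alpha_Q=I_k$ and $\beta_Q=(r-1)I_k$. So $\omega=1$ by (8).

*Case $\mathcal W=\{j\}$.* Let $\delta$ be the indicator of $k\cap j=\emptyset$. Then
$$\alpha_Q=I_k-\frac{1-\lambda\delta}2I_{k\cup j},\qquad\beta_Q=(r-1)I_k-\frac{|k\cup j|-1-\delta}2I_{k\cup j}.$$
By (8), $\omega=(1+\bar\lambda\delta)/2$. So (9) holds with equality.

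*Case $|\mathcal W|\ge3$.* The right side of (9) is negative by (10).

*Case $\mathcal W=\{j,j'\}$.* The right side of (9) is $\bar\lambda\Delta-1$, which is negative if $H=w$. Assume $H>w$, so that $\Delta\ge3$. At least $\Delta-1$ users $k\notin\mathcal W$ are disjoint from $j$. For such a user choose a relay $i\in j'\setminus k$. Then
$$\alpha_Q\ge I_k-\tfrac12I_{k\cup\{i\}}-I_{k\cup j},\qquad\beta_Q\ge(r-1)I_k(1-I_{\{i\}})(1-I_j).$$
Using (8), $|k\cup j\cup\{i\}|\le w+1$ and $1/2\le(r-1)/r$, we obtain
$$\omega\ge1-\frac{r-1}r-\Big[\kappa+\frac{(r-1)(1-\kappa)}{w-1}\Big]+\frac{r-1}w=\frac1{w-1}\Big(\frac{3r-1}{2r}-\kappa r\Big).$$
Sum over $\Delta-1$ such users and use (10). The left side of (9) minus its right side, multiplied by $w-1$, is at least
$$(\Delta-1)\frac{r-1}{2r}+r-2-\frac1{w-2}\ge0 .$$
This proves (9).

Finally, average (7) over all distinct demands. The size of $(k,\mathcal W)$ averages to $x_{\mathcal W}=\frac1N\sum_n|F_{n,\mathcal W}|$. These numbers satisfy $\sum x_{\mathcal W}=1$ and $\sum|\mathcal W|x_{\mathcal W}\le t$. By (9), the load $R$ satisfies
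$$HR\ge K-\frac t2(K+1-\bar\lambda\Delta)=H\,R(\bar\lambda).\qquad∎$$

### C. Proof of Theorem 3

For distinct demands, the multicast messages are independent and have total size $(K-1)/2$. Those of disjoint pairs have total size $\Delta/2$ and lie in $E$. By Proposition 2,
$$HR\ge\dim V_{[H]}+\rho\ge\frac{K-1+\lambda_*\Delta}2.\qquad∎$$

## VI. Conclusions

For $H\ge2r\ge4$, $N\ge K$ and $0<M\le N/K$, linear delivery under uncoded placement attains the interference elimination load exactly when the characteristic does not divide $r$. At $M=N/K$, in large networks with large libraries, neither coded placement nor longer files remove the loss.

The gaps that we compute are numerically small, and our proof gives no explicit $c_r$. The exact linear load for $p\mid r$ and $H\ge2r+2$ remains open.

## Appendix A: The Group Division of the IES

Theorem 1 needs no group division. The division asked for in [1, Problem 1] nevertheless exists for every $r$, which confirms the conjecture in [1, Remark 1].

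The problem is to partition the $(r-1)$-subsets of $[w-1]$ into groups $A_1,\dots,A_{w-1}$. In each group, the incidence vectors $g_i$ of $A_i\cup\{w\}$ and the all-one vector $\mathbf 1$ must span $\mathbb F^w$.

By [14, Theorem 4], the disjointness graph on these subsets has a partition of its vertices into cycles of length $w-1$. Take the cycles as groups. Two consecutive sets $A_i,A_{i+1}$ miss exactly one element $m_i$. Every element is some $m_i$, since otherwise its membership would alternate around an odd cycle.

Now $\mathbf 1-g_i-g_{i+1}=e_{m_i}-e_w$, and these vectors span the sum-zero hyperplane. Each $g_i$ has coordinate sum $r$. So each group has full rank exactly when $p\nmid r$.

## Appendix B: Proof of Proposition 2

Put $\varepsilon=\eta/(w-2+\eta)$, so that $1/\lambda_*=w-1-\varepsilon$. Define $D$ and $\pi_a$ as in Proposition 1. For a subspace $D'\subseteq D$ let $\ell(D')=\sum_a\dim\pi_aD'$. We use induction on $\rho$, with unnormalized dimensions.

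**Case 1: some $D'\ne0$ has $\ell(D')\le(w-\varepsilon)\dim D'$.** Let $X'=\sum_a\pi_aD'$. Then
$$\dim X'\le\ell(D')-\dim D'\le\dim D'/\lambda_* .$$
Modulo $X'$, the redundancy is at most $\rho-\ell(D')+\dim X'\le\rho-\dim D'$. The image of $E$ lies in the corresponding space of the quotient. By induction,
$$\dim E\le\dim X'+(\rho-\dim D')/\lambda_*\le\rho/\lambda_* .$$

**Case 2: every $D'\ne0$ has $\ell(D')>(w-\varepsilon)\dim D'$.** For $|Q|=w$, let $D_Q$ consist of the elements of $D$ supported on $Q$. Let $\Lambda=\bigoplus_QD_Q$, and let $S$ be the kernel of the sum map $\Lambda\to D$. Proposition 1, applied to each $Q$, gives
$$\dim E\le(w-2)\dim\Lambda\le(w-2)(\rho+\dim S).\tag{11}$$
If $S=0$ we are done, so assume $S\ne0$.

Let $P_a$ project $\Lambda$ onto the summands with $a\in Q$. Define $w+\xi$ as the minimum of $\sum_a\dim P_aS'/\dim S'$ over nonzero subspaces $S'\subseteq S$. Let $S_0$ attain the minimum.

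Take subspaces $\Lambda'_Q\subseteq D_Q$, not all zero. Put $\Lambda'=\bigoplus\Lambda'_Q$, $D'=\sum\Lambda'_Q$ and $S'=S\cap\Lambda'$. The natural surjection $P_a\Lambda'\to\pi_aD'$ vanishes on $P_aS'$. Hence
$$\ell(D')\le w\dim\Lambda'-(w+\xi)\dim S'=w\dim D'-\xi\dim S'.$$
By the assumption of Case 2,
$$\xi\dim S'<\varepsilon\dim D'.\tag{12}$$

We next show that $\xi>\eta$, by a count in the spirit of Lovász's form of the Kruskal–Katona theorem. Let $A_a\subseteq S_0^*$ consist of the functionals that factor through $P_a$. If $Y\subseteq S_0^*$ has annihilator $S''\subseteq S_0$, then $\dim P_aS''=\dim A_a-\dim(A_a\cap Y)$. The minimality of $S_0$ therefore gives
$$\sum_a\dim(A_a\cap Y)\le(w+\xi)\dim Y .$$
Apply this to $Y=A_I:=\bigcap_{a\in I}A_a$ and sum over $|I|=j$. With $s_j=\sum_{|I|=j}\dim A_I$ and $s_0=\dim S_0$, we get
$$(j+1)s_{j+1}\le(w+\xi-j)s_j .$$

Now let $\Lambda'_Q$ be the projection of $S_0$ onto $D_Q$. A functional that factors through this projection lies in $A_Q$. Thus $0<\dim\Lambda'\le s_w$. The case $j=w$ gives $\xi\ge0$, and the cases $j<w$ give $s_w\le b(\xi)\dim S_0$.

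Since $S'\supseteq S_0$, we have $\dim D'\le(b(\xi)-1)\dim S'$. So (12) yields $\xi<\varepsilon(b(\xi)-1)$. The right side is convex in $\xi$ and equals $\xi$ at $0$ and at $\eta$. Hence $\xi>\eta$.

Finally, (12) with $\Lambda'=\Lambda$ gives $\dim S<\varepsilon\rho/\eta=\rho/(w-2+\eta)$. Substituting in (11) gives $\dim E\le\rho/\lambda_*$. ∎

## Appendix C: Proof of Theorem 5

We first extend the gap of Proposition 2 to all linear deliveries under the MAN placement. We then show that a nearly optimal linear placement reduces to the MAN placement once relays are grouped.

Given disjoint groups of relays, a user has *class* $C$ if $C$ is a set of $r$ groups and the user has one relay in each. For a set $I$ of groups, $Q_I$ denotes their union.

### A. The MAN Placement

Consider the MAN placement at $t=1$ with distinct demands. The requested subfiles have total size $K-1$. Let $\gamma(H)$ be the infimum of $\sum_a\dim V_a/(K-1)$ over all linear deliveries and all fields with $p\mid r$. By (7) and Step 4,
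$$(K-1)\gamma(H)>HR_{\rm IES}.\tag{13}$$

**Lemma 1.** $\liminf_{H\to\infty}\gamma(H)>(1+\lambda_0)/2$.

*Proof.* Suppose that $L:=\sum_a\dim V_a\le(1+\lambda_0+o(1))K/2$ along a sequence with $H\to\infty$. Delete the subfiles $(k,\{j\})$ with $k\cap j\ne\emptyset$. The rest have total size $\Delta=(1-o(1))K$.

For $k\in\mathcal K_Q$, take the span of the $u_e\in U_k$ for which $e$ is cached by a user in $\mathcal K_Q$. Let $Y_{k,Q}$ be its projection onto the subfiles requested outside $\mathcal K_Q$. Put $\phi(Q)=\sum_{k\in\mathcal K_Q}\dim Y_{k,Q}$.

In (6), $G^{(1)}$ is now spanned by the subfiles with both users in $\mathcal K_Q$. Modulo $G^{(1)}$, the spaces $U_k$ with $k\in\mathcal K_Q$ are independent. The dimension of each exceeds the amount counted in Step 2 by $\dim Y_{k,Q}$. So (7) improves to
$$L\ge(1+\lambda_0)\Delta/2+\mathcal B(\phi).$$
Hence $\mathcal B(\phi)=o(K)$.

Fix $m\ge w$. Every size $x>w$ has weight at least $1/H$ in $\mathcal B$. So there is $g\le H/m$ with $g=(1-o(1))H/m$ and $\langle\phi\rangle_{wg}=o(K)$. By averaging, there are $m$ disjoint groups of $g$ relays such that $\phi(Q_I)=o(K)$ whenever $|I|=w$.

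For each such $I$ and each $k\in\mathcal K_{Q_I}$, add $Y_{k,Q_I}$ to the signal of one relay of $k$. This costs $o(K)$. Then delete all subfiles except those whose two users have disjoint classes.

Let $C,C'$ be disjoint classes. If $e$ is requested by a user $k$ of class $C$ and cached in class $C'$, remove from $u_e$ its component in $Y_{k,Q_{C\cup C'}}$. What remains involves only subfiles between $C$ and $C'$. These vectors span a space $U_{C,C'}\subseteq V_{Q_C}$ of dimension $u=g^w/K$. Different unordered pairs of classes involve disjoint sets of subfiles.

Let $i_{C,C'}=\dim(U_{C,C'}\cap U_{C',C})\le u$. Apply Proposition 2 to the $m$ spaces received by the groups:
$$L+o(K)\ge\sum_{\{C,C'\}}\big(2u-i_{C,C'}+\lambda_*i_{C,C'}\big)\ge\frac{1+\lambda_*}2\binom mr\binom{m-r}ru .$$
Dividing by $K$ and taking the limit gives
$$1+\lambda_0\ge(1+\lambda_*)\,\frac{m(m-1)\cdots(m-w+1)}{m^w}.$$
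This fails for large $m$, since $\lambda_*>\lambda_0$. ∎

### B. Proof of Item 1

For $r\le x\le H$ put
$$P_x=\binom xr\Big/K,\qquad\mu_x=\binom{x-2}{r-2}\Big/\binom{H-1}{r-1}.$$
The $\mu_x$ sum to one. As in shared-link converses such as [15], we condition on a growing set of files. Entropy is written $\mathbb H$.

**Lemma 2.** Fix $H$ and let $N\to\infty$. For any scheme with $M=N/K$ and load $R$, linear or not, there is a set $\mathcal T$ of $o(N)$ files with the following property. Let $z(Q)$ be the average over $n\notin\mathcal T$ of $I(F_n;Z_{\mathcal K_Q}\mid F_{\mathcal T})$. Then, uniformly over schemes,
$$\frac{HR}K\ge\sum_{x=r}^H\mu_x\big(1-\langle z\rangle_x\big)-o(1),\qquad z(Q)\le\frac{|\mathcal K_Q|}K+o(1).\tag{14}$$

*Proof.* The second bound holds for any set of $o(N)$ files, by independence of the files and $\mathbb H(Z_{\mathcal K_Q})\le|\mathcal K_Q|M$. We omit Fano terms, which vanish as the file size grows.

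Order the files at random. Let $\zeta_j(Q)\in[0,1]$ be the expected mutual information between $Z_{\mathcal K_Q}$ and the $j$-th file, given the earlier files. By independence and symmetry, it is nondecreasing in $j$.

Condition on the first $i$ files, and let the users demand the next $K$. Write $W_Q$ for the files demanded in $\mathcal K_Q$, and put $y(Q)=\mathbb H(X_Q\mid W_Q,Z_{\mathcal K_Q})$. With $Z=Z_{\mathcal K_Q}$, decodability and conditioning give
$$y(Q)=\mathbb H(X_Q|Z)-\mathbb H(W_Q|Z),\qquad y(Q-a)\ge\mathbb H(X_{Q-a}|Z)-\mathbb H(W_{Q-a}|Z).$$

Let $|Q|=x\ge r$. Han's inequality states that $\sum_a\mathbb H(X_{Q-a}|Z)\ge(x-1)\mathbb H(X_Q|Z)$. Also $\sum_a|\mathcal K_{Q-a}|=(x-r)\binom xr$. By the chain rule, in expectation,
$$\sum_{a\in Q}y(Q-a)-(x-1)y(Q)\ge\binom xr\Big[(r-1)(1-\zeta_{i+K})-(x-r)(\zeta_{i+K}-\zeta_{i+1})\Big].$$

Average over $0\le i<q:=\lfloor\sqrt N\rfloor$. The last difference averages to at most $K/q$, and $\zeta_{i+K}\le\zeta_{q+K}$. Now average over $Q$, divide by $x(x-1)$, and sum over $r\le x\le H$. The left sides telescope to at most $\langle y\rangle_{r-1}/(r-1)\le R$. Hence
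$$HR/K\ge\sum_x\mu_x\big(1-\langle\zeta_{q+K}\rangle_x\big)-o(1).$$
Let $\mathcal T$ be a realization of the first $q+K-1$ files for which the sum in (14) is at least its mean. ∎

It follows that $\liminf_{N\to\infty}HR^\star/K\ge\sum_x\mu_x(1-P_x)$. As $H\to\infty$, this sum tends to
$$(r-1)\int_0^1v^{r-2}(1-v^r)\,dv=\frac{1+\lambda_0}2,$$
which is also the limit of $HR_{\rm IES}/K$. For $r=2$ the sum equals $\frac{2(H-2)}{3(H-1)}=HR_{\rm IES}/K$ for every $H$. Since $R^\star\le R_{\rm IES}$ by Theorem 1, item 1 follows.

### C. Proof of Item 2

Suppose that item 2 fails. Then there is a sequence of linear schemes with $p\mid r$ and $\limsup R/R_{\rm IES}\le1$, in which either

- (a) $r=2$ and $H$ is constant, or
- (b) $H\to\infty$.

We may let $N$ grow so fast that $K/N$, $|\mathcal T|/N$ and the error terms in (14) tend to zero. Delete the files of $\mathcal T$, and write $N$ for the number of remaining files. Each cache has dimension at most $(1+o(1))N/K$.

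**Step 1: the caches almost split by files.** By (14) and the computations following it, $\sum_x\mu_x|P_x-\langle z\rangle_x|\to0$. This implies $\max_x|P_x-\langle z\rangle_x|\to0$. In case (a) the implication is immediate. In case (b), $\langle z\rangle_x$ is nondecreasing, $P_x=(x/H)^r+o(1)$, and for fixed $\delta>0$ every interval of length $\delta H$ has $\mu$-mass bounded away from zero.

Take $m$ disjoint groups of $g$ relays. In case (a) let $(m,g)=(H,1)$. In case (b) fix $m\ge w$ and let $g=\lfloor H/m\rfloor$. By averaging and the second bound in (14), we can choose the groups so that $z(Q_I)=|\mathcal K_{Q_I}|/K+o(1)$ for all $I\subseteq[m]$. Put
$$Z_I=\sum_{k\subseteq Q_I}Z_k,\qquad Z_I^\circ=\bigoplus_n(Z_I\cap F_n).$$
We have $\dim Z_I^\circ=Nz(Q_I)$. So both spaces have dimension $(|\mathcal K_{Q_I}|/K+o(1))N$.

**Step 2: the classes have almost independent caches.** Let $\nu=g^r/K$ and $K'=\binom mr$. Pass to the quotient of the library by $\sum_{|I|=r-1}Z_I^\circ$, keeping the notation. The quotient is still a direct sum over files.

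A user within the groups that has no class lies in some $Q_I$ with $|I|=r-1$. The caches of these users now span dimension $o(N)$, and the removed space was contained in their sum. Therefore
$$\dim Z_C\le(\nu+o(1))N\ \text{ for each class }C,\qquad\dim\sum_CZ_C\ge(K'\nu-o(1))N .$$
The same bounds hold for the spaces $Z_C^\circ$.

In each file $n$, choose subspaces $F_{n,C}$ of the components of the $Z_C^\circ$ that are independent and have the same sum as these components. Put $\Omega_C=\bigoplus_nF_{n,C}$. The two bounds force $\dim\Omega_C=(\nu+o(1))N$. Hence $Z_C\subseteq\Omega_C+Y$ for all $C$, with a single space $Y$ of dimension $o(N)$. Complete $\bigoplus_C\Omega_C$ to the whole library by a complement $\Omega_0$.

**Step 3: removing $Y$.** Draw distinct demands $d$ uniformly at random. Let $\Omega_C^d$ be the sum of the $F_{n,C}$ over the demanded files. Let $Y_C$ be the projection of $Y$ onto $\Omega_C$, and put $O_C=Y_C\cap\Omega_C^d$. Disjoint sets of demanded files give independent spaces $O_C$, so
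$$\mathbb E\dim O_C\le\dim Y/\lfloor N/K\rfloor=o(K).$$

A complement of $O_C$ in $Y_C$ meets $\Omega_C^d$ trivially. So there is a projection of $\Omega_C$ onto $\Omega_C^d$ that maps $Y_C$ into $O_C$. Let $\pi$ be the direct sum of these projections, extended by zero on $\Omega_0$. With $O=\bigoplus_CO_C$, we have $\pi Z_C\subseteq\Omega_C^d+O$.

Regard group $i$ as a single relay with signal $\pi V_{Q_{\{i\}}}+O$, and each class as a single user. Apply $\pi$ to the decoding conditions. With side information $\Omega_C^d$, user $C$ recovers the subfile
$$\bigoplus_{k\text{ of class }C}F_{d_k,C'}\qquad\text{for every }C'\ne C .$$
This subfile is cached by $C'$ alone, and its expected size is $(\nu^2+o(1))K$.

Delete all other symbols, take the direct sum over all $d$, and trim the subfiles to a common size. The result is a linear delivery for the MAN placement on the network with $m$ relays. Its total length, averaged over $d$, is at most $HR+o(K)$. Thus
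$$HR/K\ge\gamma(m)\,K'(K'-1)\,\nu^2-o(1).\tag{15}$$

In case (a), $K'=K$ and $\nu=1/K$, so (15) contradicts (13).

In case (b), $\nu\to r!/m^r$. So (15) gives
$$\frac{1+\lambda_0}2\ge\gamma(m)\,K'(K'-1)\Big(\frac{r!}{m^r}\Big)^2\qquad\text{for every }m\ge w .$$
The factor multiplying $\gamma(m)$ tends to one as $m\to\infty$. This contradicts Lemma 1. ∎
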